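# Optimal Private Medians and the Limits of Random Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private (DP) median that makes no distributional assumptions requires a restriction on the values the data can take. Random differential privacy (RDP) has been proposed as a way to avoid such restrictions for estimators based on statistical depth. This paper determines the cost of the restriction, and when RDP can remove it. On a domain of $N\ge 1/\delta$ values, the sample size needed for an $(\epsilon,\delta)$-DP median is $\Theta(\ell\log(1/\delta)/\epsilon)$, where $\ell$ is the number of logarithms needed to bring $N$ below $1/\delta$ and $\delta$ is polynomially small in $\epsilon/\ell$. The previous bound with nearly linear dependence on $\log^*N$ was quadratic in $\log(1/\delta)$. The same sample size is needed under $(\epsilon,\delta,\gamma)$-RDP for every $\gamma\le\delta$. For unbounded data, we locate the point at which RDP starts to help. Approximating the deepest regression with $d$ coefficients from $n$ observations is impossible when $\delta+\gamma<d/(4n)$, and it is possible, using a random seed, when $\gamma=13d/n$.

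## 1. Introduction

Most DP estimators ask the user for bounds on the data, bounds on the estimate, or a model for the population. Cumings-Menon (2022) proposed using statistical depth to avoid these inputs. That paper gives DP versions of the Tukey median and the deepest regression that require only a bounded feasible set, and its simulations suggest that this set can grow exponentially with the sample size. It then replaces the feasible set with a nonparametric confidence region. The result is claimed to satisfy the RDP definition of Hall, Wasserman, and Rinaldo (2013), with a failure probability $\gamma$ that can be exponentially small in $n$.

This raises two questions. How large can the domain be if an estimator must be private and accurate for every population? And does RDP allow a larger domain than DP?

For the median, this paper answers both questions up to universal constants. Suppose the data take one of $N\ge1/\delta$ ordered values, and $\delta$ is polynomially small in the sense of Corollary 1. Then the necessary and sufficient sample size is

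$$
\Theta\left(\frac{\ell\,\log(1/\delta)}{\epsilon}\right),\qquad \ell=\log^*N-\log^*(1/\delta)+O(1),
$$

both under DP and under RDP with $\gamma\le\delta$. In other words, $N$ can be a tower of exponentials whose height is of order $\epsilon n/\log(1/\delta)$, and no larger. The upper bound is new even for DP. It closes the remaining gap for the private interior point problem, and it is attained by a polynomial time mechanism whose accuracy guarantee holds with probability one.

The lower bound rests on a general fact: running an RDP mechanism on a bootstrap sample gives a DP mechanism. One consequence is that the RDP median of Cumings-Menon (2022) cannot have the guarantee claimed for it.

RDP does become useful for larger $\gamma$. We show that an approximate deepest regression on unbounded data requires $\delta+\gamma\ge d/(4n)$, however large $\epsilon$ is. We also give a mechanism with $\gamma=13d/n$ that needs no bounds or assumptions and loses only $O(d\log(n)\log(1/\delta)/\epsilon)$ in depth. Thus, when $\delta$ is negligible, the price of removing all bounds is that the privacy guarantee fails for $\Theta(d)$ respondents on average.

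Section 2 gives definitions and describes earlier work. Section 3 converts RDP mechanisms to DP mechanisms. Section 4 contains the estimators and the matching lower bounds, and Section 5 concludes.

### 1.1. Notation

Let $[N]=\{0,\dots,N-1\}$, let $\log$ be the natural logarithm, and let $\log^*$ be the iterated logarithm. For $N\ge2$ and $0<\delta\le1/2$, define

$$
N_0=N,\qquad N_{j+1}=\lceil\log_2N_j\rceil,\qquad \ell(N,\delta)=\min\{j\ge1:N_j\le1/\delta\}.
$$

Two datasets of the same size are *neighbors* if they differ in one record. An *interior point* of a real multiset $S$ is a point of $[\min S,\max S]$. We write $S+z$ for $S$ with one element $z$ added. The following observation is used several times.

$(\ast)$ If $|S|\ge r$, deleting the $r$ smallest elements from both $S$ and $S+z$ leaves multisets of the form $\tilde S$ and $\tilde S+\tilde z$. The same holds for the $r$ largest elements.

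## 2. Preliminaries

### 2.1. Differential Privacy

**Definition 1** (Dwork et al., 2006a,b). A mechanism $M$ is $(\epsilon,\delta)$-DP if, for all neighbors $D,D'$ and all measurable $E$,

$$
P_M(M(D)\in E)\le e^\epsilon P_M(M(D')\in E)+\delta. \tag{1}
$$

**Lemma 1** (Balle, Barthe, and Gaboardi, 2018). Running an $(\epsilon,\delta)$-DP mechanism on a uniformly random subset containing a fraction $q$ of the records is $(\log(1+q(e^\epsilon-1)),\,q\delta)$-DP.

**Definition 2** (Hall, Wasserman, and Rinaldo, 2013). Let $D$ consist of $n$ independent draws from $P$, and let $D'$ result from redrawing record $i$. A mechanism is $(\epsilon,\delta,\gamma)$-RDP if, for every $P$ on its domain and every $i$, with probability at least $1-\gamma$ inequality (1) holds for all $E$.

Cumings-Menon (2022) states this definition with $E$ fixed before the data are drawn. We call that requirement *weak RDP*. DP implies RDP with $\gamma=0$, and RDP implies weak RDP.

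We also allow an RDP mechanism to use a *seed*. This is a random variable, independent of the data, that is held fixed in (1) and is covered by the outer probability $1-\gamma$. The dithering noise in Cumings-Menon (2022) is held fixed in a similar way. All of our lower bounds allow seeds, and only Theorem 5 uses one.

### 2.2. Statistical Depth

The halfspace depth (Tukey, 1975) and the regression depth (Rousseeuw and Hubert, 1999) of $\theta\in\mathbb R^d$ are

$$
\operatorname{hdepth}(\theta,D)=\min_{u\ne0}\#\{i:u^\top(x_i-\theta)\ge0\},
$$

$$
\operatorname{rdepth}(\theta,D)=\min_{u\ne0}\#\{i:(1,x_i^\top)u\cdot\operatorname{sign}(y_i-(1,x_i^\top)\theta)\ge0\}.
$$

Changing one record changes either depth by at most one. When the second argument is a distribution, counts are replaced by probabilities. For $d=1$, both depths are maximized by the median.

Our lower bounds use a simple family of regression problems. Fix affinely independent points $\xi_1,\dots,\xi_d\in\mathbb R^{d-1}$. A *layout* is a distribution $P$ under which $x$ is uniform on these points. Let $P_g$ be the law of $y$ given $x=\xi_g$, and let $f_g(\theta)=(1,\xi_g^\top)\theta$. Define $\iota(\theta,P)$ as the fraction of groups $g$ for which $f_g(\theta)$ lies in the convex hull of the support of $P_g$. The numbers $(1,\xi_g^\top)u$ can have any signs, so

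$$
\operatorname{rdepth}(\theta,P)=\frac1d\sum_{g=1}^d\operatorname{hdepth}(f_g(\theta),P_g)\le\iota(\theta,P). \tag{2}
$$

Fitting a median to each group shows that every layout has maximum depth at least $1/2$.

### 2.3. Related Literature

Beimel, Nissim, and Stemmer (2013) showed that $2^{O(\log^*N)}$ observations suffice for a DP median. Bun et al. (2015) isolated the problem of finding an interior point and showed that it is equivalent to learning thresholds and to estimating distribution functions. They also proved a lower bound of order $\log^*N$. Group privacy supplies a further factor of $\log(1/\delta)/\epsilon$; see Vadhan (2017). The DP case of our lower bound is therefore essentially known.

Kaplan et al. (2020) reduced the upper bound to roughly $(\log^*N)^{3/2}$, and Cohen et al. (2023) made it nearly linear in $\log^*N$. The latter algorithm removes a slice of the data at each level of a recursion, and must process each slice with a privacy budget of about $\epsilon/\log(1/\delta)$. Its sample size is of order $\log^*(N)\log^2(1/\delta)/\epsilon$, ignoring logarithms of $\log^*N$. We are not aware of a later improvement.

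Our mechanism takes its recursion along a heavy path, its balance statistic, and its trimming from these two papers. The new ingredient is a way of removing slices whose total privacy loss is constant. Its analysis is related in spirit to that of private set cover by Gupta et al. (2010).

Bounds can be avoided under assumptions on the population (Karwa and Vadhan, 2018; Aliakbarpour et al., 2024). Multivariate deep points on finite domains are studied by Beimel et al. (2019) and by Afzali, Ashtiani, and Smith (2026). The use of Ramsey's theorem in Theorem 4 follows Alon et al. (2019). Theorem 5 combines the exponential mechanism (McSherry and Talwar, 2007) with a form of correlated sampling, a standard tool for replicable algorithms (Bun et al., 2023).

## 3. From RDP to DP

The following result holds for any domain and any output space.

**Theorem 1.** Let $M$ be a weakly $(\epsilon,\delta,\gamma)$-RDP mechanism for $n$ observations. Given a dataset $D$ of $m$ records, let $M^\circ(D)$ be the output of $M$ on $n$ draws with replacement from $D$, using a fresh seed. Then $M^\circ$ is $(\epsilon',\delta')$-DP, where

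$$
\epsilon'=\frac{2n}{m}\sinh\epsilon,\qquad \delta'=2ne^{\epsilon'}\left(\frac\delta m+\gamma\log\frac e\gamma\right).
$$

The last term is read as zero when $\gamma=0$.

*Proof.* Let $D'$ result from replacing a record $x$ of $D$ by $x'$. Let $P_0,P_1$ be the two empirical distributions, and put $P_s=(1-s)P_0+sP_1$. Fix $E$ and let $f(Z)=P_M(M(Z)\in E)$. Define $g(s)=\mathbb Ef(Z)$, with the expectation taken over $Z\sim P_s^n$ and the seed. Writing $Z^{i,x}$ for $Z$ with record $i$ set to $x$, we have

$$
g'(s)=\frac1m\sum_{i=1}^n\mathbb E\left[f(Z^{i,x'})-f(Z^{i,x})\right].
$$

Let $\psi(s)=\min\{1,\gamma m/s\}$. Apply weak RDP to $P_s$, and condition on the redrawn record being $x'$. This event has probability at least $s/m$ and is independent of $Z$ and the seed. Hence $f(Z^{i,x'})\le e^\epsilon f(Z)+\delta$ except with probability $\psi(s)$. In the same way, $f(Z)\le e^\epsilon f(Z^{i,x})+\delta$ except with probability $\psi(1-s)$. Since $0\le f\le1$,

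$$
g'(s)\le\epsilon'g(s)+\frac nm\big(2\delta+\psi(s)+\psi(1-s)\big),\qquad 0<s<1.
$$

Splitting the integral at $s=\gamma$ gives $\int_0^1\psi\le\gamma m\log(e/\gamma)$. Grönwall's inequality now gives $g(1)\le e^{\epsilon'}g(0)+\delta'$. ∎

## 4. Private Location and Regression Estimators

### 4.1. An Optimal DP Median

We first find an interior point with constant privacy loss. Fix $N\ge2$ and $0<\delta\le1/2$, and write $\ell=\ell(N,\delta)$. Let $t\ge2$ be the smallest integer such that

$$
3Qe^{-t/4}\le\delta,\qquad\text{where } n_0=14t\ell\ \text{ and }\ Q=2n_0\ell+N_\ell. \tag{3}
$$

Since $N_\ell\le1/\delta$, we have $t=O(\log(2\ell/\delta))$. The algorithm builds multisets $S_j$ of elements of $[N_j]$ for $j=0,\dots,\ell$. It finds an interior point at one of these levels and translates it back to level zero.

*Candidates.* For integers $a,y\ge0$, let $I(a,y)$ be the dyadic block of $2^y$ consecutive integers that contains $a$. At a level $j<\ell$, the candidates are the dyadic blocks $v\subset[2^{N_{j+1}}]$, which form a binary tree.

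- If $v$ is a singleton, $\operatorname{bal}_j(v)$ is its multiplicity in $S_j$, and $y(v)$ is its element.
- Otherwise, $\operatorname{bal}_j(v)$ is the smaller of the numbers of points of $S_j$ in the two halves of $v$, and $y(v)$ is the largest integer in the lower half.

At level $\ell$, the candidates are the points $v\in[N_\ell]$, with $\operatorname{bal}_\ell(v)=\operatorname{hdepth}(v,S_\ell)$ and $y(v)=v$.

At every level, $y(v)$ is an interior point of $S_j$ whenever $\operatorname{bal}_j(v)>0$. Adding one element to $S_j$ raises each balance by zero or one. Let $B_j=\max_v\operatorname{bal}_j(v)$.

*Folding.* Given a multiset $S$ at a level $j<\ell$, descend the tree by always entering the half with more points, taking the lower half in a tie. This ends at an element $a=a(S)$ of $S$.

Give each point $x\ne a$ the label $(k,\operatorname{sign}(x-a))$. Here the *height* $k\in[N_{j+1}]$ is the highest binary position in which $x$ and $a$ differ, so $x\notin I(a,y)$ exactly when $k\ge y$. Copies of $a$ receive the label $(0,+)$. Order the labels lexicographically, and let $F(S)$ be the multiset of labels with the $4t$ smallest deleted.

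> **Algorithm 1: InteriorPoint**
>
> **Input:** a multiset $S_0$ of $n_0-1$ or $n_0$ elements of $[N]$.
>
> For $j=0,\dots,\ell-1$:
>
> 1. *Fold.* List $F(S_j)$ in decreasing order.
> 2. *Scan.* Draw $K_j\in\{t,\dots,3t\}$ with $\Pr(K_j=k)\propto2^{-|k-2t|}$, and perform $K_j$ scans. Each scan starts at the top of the current list and stops at each entry independently with probability $1/t$. It removes the entry at which it stops, if there is one.
> 3. *Vote.* Let $c_+$ and $c_-$ count the entries of each sign removed by these scans. Draw $\sigma_j\in\{+,-\}$ with $\Pr(\sigma_j=\sigma)\propto2^{c_\sigma}$.
> 4. *Trim.* Delete the $4t$ largest remaining entries. Let $S_{j+1}$ consist of the heights of the rest.
>
> *Select.* Define the score $s(j,v)=\min\{\operatorname{bal}_j(v),\,2t-\max_{i<j}B_i\}$, where an empty maximum is zero. Among the pairs with positive score, draw $(j,v)$ with probability proportional to $2^{s(j,v)}$.
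>
> *Unfold.* Set $y_j=y(v)$. For $i=j-1,\dots,0$, let $y_i$ be the largest element of $I(a(S_i),y_{i+1})$ if $\sigma_i=+$, and the smallest otherwise.
>
> **Return** $y_0$.

Each level removes at most $11t$ elements. Thus every scanned list has at least $4t$ entries, $|S_\ell|\ge2t$, and $B_\ell\ge t$. At the first level with $B_j\ge t$, some candidate has score at least $t$. A level $j<\ell$ has at most $2n_0$ candidates with positive balance, so at most $Q$ pairs have positive score.

**Lemma 2.** Let $S$ be a multiset at a level $j<\ell$, with $|S|\ge4t$ and all balances less than $2t$. Let $S'=S+z$. Then $F(S')$ is $F(S)$ with one label added. Moreover, $I(a(S),y)=I(a(S'),y)$ whenever $y$ is at least the smallest height in $F(S')$.

*Proof.* If $a(S)=a(S')$, this follows from $(\ast)$. Otherwise, let $w$ be the block at which the two descents separate, and let $2^h$ be its size. One added point changes the choice at $w$, so the counts of $S$ in its two halves differ by at most one. The smaller count is at most $2t-1$. Hence $S'$ has at most $4t$ points in $w$.

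In both labelings, the points inside $w$ have height less than $h$. The points outside $w$ have the same labels in both, with height at least $h$. All labels of points inside $w$ are therefore deleted, and replacing them by $-\infty$ changes neither $F(S)$ nor $F(S')$. The first claim now follows from $(\ast)$. The second holds because every height in $F(S')$ is at least $h$. ∎

Call a scan *high* if it stops within the first $4t$ entries. Call a vote *sound* if some high scan at its level removed an entry of the chosen sign.

**Lemma 3.** All votes are sound except with probability $2\ell e^{-t/4}$. If $s(j,v)>0$ and the votes at levels below $j$ are sound, then unfolding $(j,v)$ gives an interior point $y_i$ of $S_i$ for every $i\le j$.

*Proof.* Consider a level with $K\ge t$ scans. Each scan independently fails to be high with probability at most $e^{-4}$. The probability that at least $K/4$ scans fail is at most $2^Ke^{-K}\le e^{-t/4}$. If fewer fail, a sign with no high scan trails the other sign by at least $K/2$. It is then chosen with probability at most $2^{-K/2}\le e^{-t/4}$. A union bound proves the first claim.

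For the second claim, $y_j$ is an interior point of $S_j$, and we argue downward by induction. Let $i<j$. Since $s(j,v)>0$, we have $B_i<2t$. The points of height zero take at most two values, so there are fewer than $4t$ of them, and the fold deletes them all.

A high scan therefore removed the label $(k,\sigma_i)$ of a point $x\ne a(S_i)$. Fewer than $4t$ entries were above this label at that time, and none of them survives the trim. Thus $k\ge\max S_{i+1}\ge y_{i+1}$. It follows that $x$ lies outside $I(a(S_i),y_{i+1})$ on the side $\sigma_i$. Hence $y_i$ lies between $a(S_i)$ and $x$, which both belong to $S_i$. ∎

The next lemma is the main step. An extra record can affect the list at every level, until a scan removes the extra entry. Each scan that passes this entry changes the likelihood by a factor of only $1-1/t$. The proof shows that these factors offset the accumulated chances of removing it, regardless of the number of levels.

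**Lemma 4.** Let $A$ denote Algorithm 1, let $|S|=n_0-1$, and let $S'=S+z$. For every set $E$,

$$
\Pr(A(S)\in E)\le96\Pr(A(S')\in E)+\delta,\qquad \Pr(A(S')\in E)\le288\Pr(A(S)\in E)+\delta.
$$

*Proof.* Primes refer to the run on $S'$.

*Step 1: pairing the runs.* A *history* records, for each level, the number of scans, the positions at which they stop, and the vote. In the run on $S$, let $J$ be the first level with $B_J\ge2t$, or $\ell$ if there is none. We keep only the part of the history at levels below $J$. This part determines $S_0,\dots,S_J$.

From a history $H'$ for $S'$, we construct a history $H=\phi(H')$ for $S$ by following the two runs in parallel. Initially the primed run has one extra element. By Lemma 2 and $(\ast)$, having one extra element is preserved by folding at a level below $J$, by trimming, and by dropping signs. After each fold we mark the extra entry in the primed list, taking the last among equal labels. The random steps are treated as follows.

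- A primed scan that removes an unmarked entry, or nothing, is copied to the unprimed run.
- A primed scan that removes the marked entry is not copied. The two lists are equal from then on, and all later scans are copied.
- All votes are copied.

We cut $H'$ at the same level $J$, which is a stopping time for the primed run. For each $j\le J$, the multiset $S'_j$ is either $S_j$ or $S_j$ with one element added. If $J<\ell$, then $B'_J\ge B_J\ge2t$. So in neither run does a pair above level $J$ have positive score, and the cut histories determine the output distributions.

*Step 2: the likelihood ratio.* Let $p(H)$ be the probability of $H$ in the run on $S$. Let $p'(H)$ be the probability that $\phi(H')=H$ in the run on $S'$. Fix $H$ with $p(H)>0$, and number its scans $1,\dots,\nu$ across all levels.

The position that the mark has before scan $i$, if it has not yet been removed, is determined by the earlier part of $H$. Suppose $r_i$ entries are above it. Let $I_i$ indicate that scan $i$ passes all of these entries. Given the past, this has probability $q_i=(1-1/t)^{r_i}$. Define

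$$
W_i=(1-1/t)^{I_1+\dots+I_{i-1}},\qquad \Lambda=W_{\nu+1}+\frac1t\sum_{i=1}^\nu q_iW_i. \tag{4}
$$

While the mark is present, the outcome of scan $i$ is $(1-1/t)^{I_i}$ times as likely in the primed run as in the unprimed run. The histories in $\phi^{-1}(H)$ are of three kinds.

1. The mark is never removed. This history has probability $p(H)W_{\nu+1}$.
2. The mark is removed just before scan $i$, at the same level. This history has probability $p(H)\rho\,q_iW_i/t$. The factor $\rho$ accounts for the effect of one more scan on the laws of $K_j$ and of the vote. Each effect is a factor in $[1/2,2]$ when $K_j<3t$, so then $1/4\le\rho\le4$. When $K_j=3t$, we have $\rho=0$.
3. The mark is removed just after scan $i$, the last scan of its level. The mark has moved up by at most one place, so this history has probability at most $8p(H)q_iW_i/t$.

Summing these terms gives

$$
p'(H)\le12\Lambda\,p(H),\qquad\text{and}\qquad p'(H)\ge\tfrac14\Lambda\,p(H)\ \text{ if every }K_j<3t. \tag{5}
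$$

By Lemma 7 in Appendix A, under $p$ we have $\Pr(\Lambda<1/4)\le e^{-t/2}$ and $\mathbb E[\Lambda\mathbf 1_{\{\Lambda>4\}}]\le4e^{-t/2}$. Some $K_j$ equals $3t$ with probability at most $\ell2^{-t}$. The history $\phi(H')$ has zero probability under $p$ only if some $K'_j$ equals $t$, which also has probability at most $\ell2^{-t}$. Therefore:

- $p(H)\le16p'(H)$ outside a set of $p$-probability at most $\ell2^{-t}+e^{-t/2}$;
- $p'(H)\le48p(H)$ outside a set of $p'$-probability at most $\ell2^{-t}+48e^{-t/2}$.

*Step 3: selecting and unfolding.* Fix $H'$ and $H=\phi(H')$. At levels up to $J$, the scores in the two runs differ by at most one. Both normalizing constants are at least $2^t\ge2Q$. Each is at most twice the other plus $2Q$, and hence at most three times the other.

So a pair with score at least two in one run is at most six times as likely to be selected in that run as in the other. In either run, a pair with score one is selected with probability at most $2Q2^{-t}$.

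Now suppose the votes are sound in one of the runs, and $(j,v)$ has positive score in that run. By Lemma 3, each $y_{i+1}$ computed in that run is at least the smallest height in $F(S'_i)$. The votes agree, so Lemma 2 and downward induction show that $(j,v)$ unfolds to the same output in both runs.

*Step 4: conclusion.* In the run whose probability is to be bounded, discard the exceptional set of Step 2, unsound votes, and selections with score one. Since $Q\ge56\ell$, the discarded probability is at most

$$
(48+3\ell+2Q)e^{-t/4}\le3Qe^{-t/4}\le\delta.
$$

Summing over the remaining histories and pairs gives the factors $16\cdot6=96$ and $48\cdot6=288$. ∎

**Theorem 2.** Let $N\ge2$, $0<\epsilon\le1$, $0<\delta\le1/2$, and $\ell=\ell(N,\delta)$. There is an integer

$$
n_1=O\left(\frac{\ell\log(2\ell/\delta)}{\epsilon}\right)
$$

with the following property. For every $n\ge n_1$, there is an $(\epsilon,\delta)$-DP mechanism $M$ such that, for every $D\in[N]^n$, with probability one,

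$$
\operatorname{hdepth}(M(D),D)\ge(n-n_1)/2.
$$

The mechanism runs in time polynomial in $n$ and $\log N$.

*Proof.* On inputs of size $n_0$, modify Algorithm 1 so that it returns the smallest input whenever $y_0$ is not an interior point. By Lemma 3 and (3), this changes its output distribution by at most $\delta$ in total variation.

Two neighbors can be written as $S+z$ and $S+z'$. Applying Lemma 4 twice shows that the modified algorithm satisfies (1) with multiplicative factor $288\cdot96$ and additive term $(288\cdot96+290)\delta$. In particular, it is $(11,e^{11}\delta)$-DP.

Let $n_1=\lceil e^{11}n_0/\epsilon\rceil$. By Lemma 1, running this algorithm on $n_0$ records drawn without replacement from $n_1$ records is $(\epsilon,\delta)$-DP. The output is always an interior point.

Finally, apply this mechanism to the middle $n_1$ order statistics of $D$. By $(\ast)$, neighboring datasets give equal or neighboring inputs. An interior point of the middle order statistics has depth at least $\lfloor(n-n_1)/2\rfloor+1$ in $D$. The running time is polynomial because only occupied blocks, and the $N_\ell\le\lceil\log_2N\rceil$ candidates at the last level, need to be examined. ∎

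### 4.2. Matching Lower Bounds

The next lemma is the construction of Bun et al. (2015). We include the proof because we need it for large $\epsilon$.

**Lemma 5.** Let $b\ge2$ be an integer, and let $R_1=b$ and $R_{j+1}=b^{R_j}$. There is a distribution $\mu_j$ on $[R_j]^j$ under which every $(\epsilon,\delta)$-DP mechanism returns an interior point with probability at most $j(e^\epsilon/b+\delta)$.

*Proof.* By rounding down and clipping, we may assume that outputs lie in $[R_j]$. Let $\mu_1$ be uniform. Comparing with a fixed input shows that the success probability is at most $e^\epsilon/b+\delta$.

For the induction step, draw $(x_1,\dots,x_j)\sim\mu_j$. Independently, draw $z_0$ uniformly from $[R_{j+1}]$ and write it with $R_j$ digits in base $b$. Let $z_i$ keep the first $x_i$ digits of $z_0$ and have zeros elsewhere. Let $\mu_{j+1}$ be the law of $(z_0,\dots,z_j)$.

Given $M$, let $M^*(x_1,\dots,x_j)$ be the number of leading digits that $M(z_0,\dots,z_j)$ shares with $z_0$. This mechanism is $(\epsilon,\delta)$-DP. If $M$ returns an interior point, then $M^*\ge\min_ix_i$.

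Put $w=\max_ix_i$. If $M^*>w$, then $M$ has reproduced digit $w+1$ of $z_0$. This digit is uniform given the $x_i$ and $z_1,\dots,z_j$. Comparing with the input in which $z_0$ is replaced by zero bounds the probability of this event by $e^\epsilon/b+\delta$. So the success probability of $M$ exceeds that of $M^*$ by at most this amount. ∎

**Theorem 3.** Let $0<\epsilon\le1$, $\tau=\max\{\delta,\gamma\}$, and $\ell=\ell(N,\tau)$. Suppose that $1/N\le\tau\le(\epsilon/(10d\ell))^4$ and

$$
n\le\frac{d\,\ell\log(1/\tau)}{12\,\epsilon}.
$$

For every weakly $(\epsilon,\delta,\gamma)$-RDP regression mechanism $M$, there is a layout $P$ with responses in $[N]$ such that, for $D\sim P^n$,

$$
\mathbb E\operatorname{rdepth}(M(D),P)\le\mathbb E\,\iota(M(D),P)<1/4.
$$

*Proof.* Let $L=\log(1/\tau)$ and $b=\lfloor\tau^{-1/2}\rfloor\ge100$. We have $N_{\ell-1}\ge1/\tau\ge bR_1$. If $N_{\ell-j}\ge bR_j$ and $j<\ell$, then

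$$
N_{\ell-j-1}\ge2^{bR_j-1}\ge b^{R_j+1}=bR_{j+1}.
$$

Hence $N\ge R_\ell$.

Form a dataset of $m=d\ell$ records by giving each design point $\xi_g$ its own $\ell$ responses. The response vectors of the $d$ groups are independent draws from $\mu_\ell$. The empirical distribution $P$ of this dataset is a layout, and applying $M^\circ$ to the dataset is the same as applying $M$ to $D\sim P^n$.

Since $2\sinh\epsilon\le3\epsilon$, Theorem 1 shows that $M^\circ$ is $(\epsilon',\delta')$-DP with

$$
e^{\epsilon'}\le\tau^{-1/4},\qquad \delta'\le2n(L+2)\tau^{3/4}.
$$

For each $g$, condition on the other groups and apply Lemma 5 to $f_g(M^\circ)$. Using $d\ell^2/\epsilon\le\tau^{-1/2}/100$, the average of $\mathbb E\,\iota(M(D),P)$ over the random layout is at most

$$
\ell\left(\frac{e^{\epsilon'}}b+\delta'\right)\le2\ell\tau^{1/4}+\frac{L(L+2)e^{-L/4}}{600}\le\frac15+\frac{11}{600}<\frac14.
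$$

Some layout therefore satisfies this bound, and (2) completes the proof. ∎

Theorems 2 and 3 together give the main result.

**Corollary 1.** Let $0<\epsilon\le1$, $0\le\gamma\le\delta$, and $\ell=\ell(N,\delta)$. Suppose that $1/N\le\delta\le(\epsilon/(10\ell))^4$. Consider the smallest $n$ for which some mechanism satisfies $\mathbb E\operatorname{hdepth}(M(D),P)\ge1/4$ for every $P$ on $[N]$, where $D\sim P^n$. Under each of $(\epsilon,\delta)$-DP, $(\epsilon,\delta,\gamma)$-RDP, and weak $(\epsilon,\delta,\gamma)$-RDP, this sample size is

$$
\Theta\left(\frac{\ell\log(1/\delta)}{\epsilon}\right),
$$

with universal constants.

*Proof.* The lower bound is Theorem 3 with $d=1$. For the upper bound, note that $\log(2\ell/\delta)\le2\log(1/\delta)$, and use Theorem 2 with $n=4n_1$. The output has sample depth at least $3n/8$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the expected supremum distance between the empirical and population distribution functions is at most $\sqrt{\pi/(2n)}\le1/8$. ∎

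**Remark 1.** In this range of parameters, the depth loss in Theorem 2 is also optimal. Suppose a DP mechanism attains depth $n/2-k$ with probability at least $1/2$ on every dataset, where $k\ge0$ is an integer and $n\ge2k+2$. Choose $n'\in\{2k+1,2k+2\}$ with $n-n'$ even, and pad any $n'$ records with equally many copies of $0$ and $N-1$. A point of depth at least $n/2-k$ is an interior point of the $n'$ records. Theorem 3 then gives $2k+2>\ell\log(1/\delta)/(12\epsilon)$.

**Remark 2.** Theorem 4 of Cumings-Menon (2022) does not hold as stated, even for weak RDP. Take $\epsilon=1$, and set the enlargement $c$ in that theorem to zero. Its mechanism adds Laplace noise to the sample median, with scale at most twice the sample range. On every dataset it therefore returns an interior point with probability at least $(1-e^{-1/4})/2>1/10$.

If this mechanism were weakly RDP, then Theorem 1 with $m=n$ and Lemma 5 with $b\to\infty$ would give

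$$
1/10\le2ne^{2\sinh1}\big(\delta+n\gamma\log(e/\gamma)\big).
$$

This is false for $\delta=\gamma=n^{-3}$ and large $n$, although these values meet the hypotheses of that theorem. The proof there uses the DP guarantee for a fixed feasible set, but neighboring samples can produce different feasible sets. The same step appears in Theorems 3 and 5 of that paper.

### 4.3. RDP Estimators Without Bounds

On an unbounded domain, a direct argument identifies the order of the smallest possible $\gamma$.

**Theorem 4.** Let $M$ be an $(\epsilon,\delta,\gamma)$-RDP regression mechanism for $n$ observations with real responses, where $\epsilon<\infty$ is arbitrary. Then

$$
\inf_P\mathbb E\,\iota(M(D),P)\le\frac{n(\delta+\gamma)}d,
$$

where the infimum is over layouts and $D\sim P^n$. In particular, expected regression depth at least $1/4$ on every layout requires $\delta+\gamma\ge d/(4n)$.

*Proof.* Fix a positive integer $K$. We color each set of $n+1$ positive integers $a_0<\dots<a_n$ as follows. For every permutation $\pi$ of $\{0,\dots,n\}$ and all groups $g_0,\dots,g_n$, record

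$$
\Pr\Big(f_{g_0}\big(M((\xi_{g_i},a_{\pi(i)})_{i=1}^n)\big)\le a_{\pi(0)}\Big),
$$

rounded down to a multiple of $1/K$. This probability includes the seed. There are finitely many colors, so Ramsey's theorem gives a sequence $h_1<h_2<\cdots$ whose subsets of size $n+1$ all have the same color.

Suppose a dataset $D$ has distinct responses from this sequence. If $h<h'$ are terms of the sequence and $[h,h']$ contains no response, then $h$ and $h'$ have the same position relative to the responses. Thus, for every $g$,

$$
\Pr\big(h<f_g(M(D))\le h'\big)\le1/K. \tag{6}
$$

Let $P_g$ be uniform on $\{h_{2k}:(g-1)K<k\le gK\}$, and call $(h_{2k-1},h_{2k+1}]$ the *cell* of $h_{2k}$. For a sample with records $(\xi_{g_i},y_i)$, let $E_i$ be the set of $\theta$ for which $f_{g_i}(\theta)$ lies in the cell of $y_i$.

The responses are distinct except with probability $n^2/K$. The cells of group $g$ cover the convex hull of the support of $P_g$. Those containing no response form at most $n+1$ intervals, and (6) applies to each of them. Hence

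$$
d\,\mathbb E\,\iota(M(D),P)\le\sum_{i=1}^n\Pr(M(D)\in E_i)+\frac{d(n^2+n+1)}K.
$$

Let $D'$ result from redrawing record $i$. Then $M(D')$ is independent of the original record, so $\Pr(M(D')\in E_i)\le1/K$. Definition 2 gives $\Pr(M(D)\in E_i)\le e^\epsilon/K+\delta+\gamma$. Letting $K\to\infty$ completes the proof. ∎

The matching estimator chooses among fits that are each determined by a few records.

**Lemma 6.** Let $r=d$ for regression depth and $r=d(d+1)$ for halfspace depth. There is a fixed map from $r$-tuples of records to $\mathbb R^d$ such that, in every dataset, some tuple of its records is mapped to a point of maximum depth. Repeated records are allowed.

*Proof.* For regression, map a tuple to its minimum norm least squares fit. Let $\theta^*$ maximize the depth. Consider the polyhedron of fits for which each residual either vanishes or has the same sign as at $\theta^*$. Each of these fits is at least as deep as $\theta^*$. A minimal face of this polyhedron is an affine subspace defined by setting between one and $d$ residuals to zero. The corresponding records give the required tuple.

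For halfspace depth, split the tuple into $d$ groups of $d+1$ records. Map it to the lexicographically smallest point common to their convex hulls, or to zero if there is none. If the maximum depth is $m$, the deepest region is the intersection of the convex hulls of all subsets of $n-m+1$ records. Let $\theta^*$ be its lexicographically smallest point.

Apply Helly's theorem to these hulls together with the convex set of points that precede $\theta^*$. It shows that $\theta^*$ is already the smallest point common to at most $d$ of the hulls. By Carathéodory's theorem, each of these can be replaced by the hull of $d+1$ of its records that contains $\theta^*$. ∎

For $T\in\{1,\dots,n\}^r$, let $\theta_T$ be the image of the records indexed by $T$, and let $q_T$ be its depth in $D$.

> **Algorithm 2: RDPDeepestFit**
>
> **Input:** a dataset $D$ and parameters $\epsilon,\delta$. Put $\lambda=\log(4/\delta)$.
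>
> **Seed:** independent standard exponential variables $\omega_T$, one for each $T\in\{1,\dots,n\}^r$.
>
> Draw $T$ with probability proportional to $e^{\epsilon q_T/2}\,\omega_T^{-\lambda}$.
>
> **Return** $\theta_T$.

**Theorem 5.** Let $n\ge2$, $0<\epsilon\le1$, and $0<\delta\le1/2$. Algorithm 2 is $(\epsilon,\delta,13r/n)$-RDP. On every dataset, with probability at least $1-\beta$, the depth of its output is within

$$
\frac{2\log(4/\delta)}\epsilon\left(r\log n+\log\frac2\beta\right)
$$

of the maximum.

*Proof.* Fix $D$ and put $w_T=e^{\epsilon q_T/(2\lambda)}$. For a set $\mathcal A$ of tuples, let $w(\mathcal A)=\sum_{T\in\mathcal A}w_T$, and let $\pi(\mathcal A)$ be its selection probability given the seed. We first show that, if $\mathcal B$ is nonempty and disjoint from $\mathcal A$, and $0<u\le1$, then

$$
\mathbb E\min\{1,\pi(\mathcal A)/u\}\le2u^{-1/\lambda}\,\frac{w(\mathcal A)}{w(\mathcal B)}. \tag{7}
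$$

The variable $Z_T=\omega_T/w_T$ is exponential with rate $w_T$, and $Z_*=\min_{T\in\mathcal B}Z_T$ is exponential with rate $w(\mathcal B)$. So $\Pr(Z_T<sZ_*)\le sw_T/w(\mathcal B)$ for $T\in\mathcal A$. The selection weights are $Z_T^{-\lambda}$, which gives $\pi(\mathcal A)\le\sum_{T\in\mathcal A}(Z_*/Z_T)^\lambda$. The left side of (7) is therefore at most

$$
\sum_{T\in\mathcal A}\int_0^1\Pr\big((Z_*/Z_T)^\lambda>uv\big)\,dv\le\frac{w(\mathcal A)}{w(\mathcal B)}\int_0^1(uv)^{-1/\lambda}\,dv.
$$

Since $\lambda\ge2$, this proves (7).

For accuracy, let $\mathcal B$ contain one deepest tuple, and let $\mathcal A$ contain the tuples whose depth is smaller by at least $s>0$. By (7) with $u=1$, the algorithm selects from $\mathcal A$ with probability at most $2n^re^{-\epsilon s/(2\lambda)}$. This and Lemma 6 give the stated bound.

For privacy, let $\mathcal A_i$ be the set of tuples containing the index $i$, and let $p_i$ be its share of the total weight $w$. Apply (7) to $\mathcal A_i$ and its complement, with $u=\delta/4$. This gives

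$$
\Pr\big(\pi(\mathcal A_i)>\delta/4\mid D\big)\le\min\left\{1,\frac{2e\,p_i}{1-p_i}\right\}\le(1+2e)p_i.
$$

Each tuple contains at most $r$ indices, so $\sum_ip_i\le r$. When the records are independent draws from $P$, symmetry gives $\mathbb Ep_i\le r/n$. Let $D'$ result from redrawing record $i$. Except with probability $2(1+2e)r/n\le13r/n$, we have $\pi(\mathcal A_i)\le\delta/4$ for both $D$ and $D'$.

For $T\notin\mathcal A_i$, the fit $\theta_T$ is the same in both datasets, and its depths differ by at most one. The two output distributions, conditional on $T\notin\mathcal A_i$, are thus within a factor $e^\epsilon$ of each other. On the event above, removing this conditioning costs an additive $(1+e^\epsilon)\delta/4\le\delta$ in (1). ∎

## 5. Discussion

This paper determines, up to universal constants, the sample size and the depth loss of an optimal distribution-free DP median. It also shows that RDP with $\gamma\le\delta$ needs the same sample size. When $\delta$ is negligible, RDP removes the need for bounds in the deepest regression only once $\gamma$ is of order $d/n$. At that point, the guarantee is expected to fail for about $d$ respondents in each sample.

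Several questions remain. The constants in Theorem 2 are large, and Algorithm 2 examines $n^r$ tuples, so practical versions of both would be useful. Corollary 1 assumes that $\gamma\le\delta$ and that $\delta$ is polynomially small in $\epsilon/\ell$, and the exact order outside this range is not determined here. For regression on a finite domain with $d\ge2$, we have proved only the lower bound. Finally, for the multivariate Tukey median, Theorem 5 uses $\gamma$ of order $d^2/n$, and we do not know whether this is necessary.

## Appendix A. A Probability Bound for the Scans

**Lemma 7.** Let $I_1,I_2,\dots$ be adapted $\{0,1\}$-valued variables, and let $q_i$ be the conditional probability that $I_i=1$ given the past. Let $\nu$ be a bounded stopping time, let $t\ge2$, and define $W_i$ and $\Lambda$ by (4). Then

$$
\Pr(\Lambda<1/4)\le e^{-t/2},\qquad \mathbb E\left[\Lambda\mathbf 1_{\{\Lambda>4\}}\right]\le4e^{-t/2}.
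$$

*Proof.* Put $U=t^{-1}\sum_{i\le\nu}q_iW_i$ and $V=t^{-1}\sum_{i\le\nu}I_iW_i$. Since $W_i-W_{i+1}=I_iW_i/t$, we have $V=1-W_{\nu+1}\in[0,1]$ and $\Lambda=1+U-V$.

The variable $W_i$ is determined by the past and lies in $[0,1]$. For any real $c$, convexity gives

$$
\mathbb E\left[e^{cI_iW_i}\mid\text{past}\right]=1+q_i(e^{cW_i}-1)\le\exp\big((e^c-1)q_iW_i\big).
$$

By optional stopping,

$$
\mathbb E\exp\big(t(cV-(e^c-1)U)\big)\le1. \tag{8}
$$

If $\Lambda<1/4$, then $U<1/4$ and $V>3/4+U$, so $V-(e-1)U>1/2$. Taking $c=1$ in (8) and applying Markov's inequality proves the first bound.

Next take $c=-1$. Since $(1-e^{-1})U-V\ge U/2-1\ge(\Lambda-3)/2$, we obtain $\mathbb Ee^{t(\Lambda-3)/2}\le1$. When $\Lambda>4$,

$$
\Lambda\le4e^{t(\Lambda-4)/2}=4e^{-t/2}e^{t(\Lambda-3)/2}.
$$

Taking expectations proves the second bound. ∎
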